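# Exact and asymptotically efficient robust confidence intervals for linear models with symmetric errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Intervals obtained by inverting sign-flip score tests are robust to variance misspecification, but once nuisance coefficients are estimated their coverage is only asymptotic. Exact alternatives based on fixed blocks lose a share of the information when the number $p$ of covariates is proportional to the sample size $n$. We show that in linear models this loss can be avoided. We assume that random subsamples of slightly fewer than half of the rows are well conditioned, and that no observation has a large weight in the estimator. Both conditions hold for least squares in Gaussian designs with $p/n\to\kappa<1/2$. For all sufficiently large $n$, we construct a randomized p-value function that is continuous and strictly increasing. At the true coefficient it is exactly uniform, for every error density that is invariant under sign flips. For independent centred errors with bounded sixth moments and variances bounded away from zero, the resulting intervals are asymptotically equal to the Wald intervals computed from the true variances. For equivariant intervals, the constant $1/2$ cannot be improved. The result is an existence theorem, and the sample size it requires is not made explicit.

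## 1 Introduction

An interval for a regression coefficient should keep its coverage when the error variances are unequal and unknown. Sign-flip score tests were designed for this situation (Hemerik et al., 2020; De Santis et al., 2025). Panarotto, De Santis and Finos (2026) invert them to obtain intervals in generalized linear models. They stress the role of a monotone p-value function, and prove finite-sample monotonicity for the effective score in the linear model. Coverage remains asymptotic, with a fixed number of covariates, because fitted residuals do not inherit the symmetry of the errors.

One would like three properties at once: exact coverage, a monotone p-value function, and no loss of efficiency. For a location parameter, sign flipping achieves exactness and monotonicity directly (Hartigan, 1969). With nuisance coefficients, one faces a Behrens–Fisher problem with one unknown variance per observation. Exactness is already delicate with two unknown variances (Linnik, 1968).

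The available exact methods divide the sample into blocks, remove the nuisance coefficients within each block, and use the signs of the block statistics (Hartigan, 1970; Canay et al., 2017; Kuchibhotla et al., 2024; Pouliot, 2024; Halkiewicz, 2026). A bounded 95% interval from $B$ fixed blocks needs $2^{1-B}\le 0.05$, so $B\ge6$. In a Gaussian design each block spends $p$ degrees of freedom. When $p/n\to\kappa$, the efficiency is therefore at most $(1-6\kappa)/(1-\kappa)$, which vanishes at $\kappa=1/6$.

Other approaches give different guarantees. The permutation tests of Lei and Bickel (2021), Guan (2024) and Wen et al. (2025) require exchangeable errors. The worst-case critical values of Pötscher and Preinerstorfer (2025) bound the error probability without making it equal to its nominal value. The variance estimators of Cattaneo et al. (2018) and Kline et al. (2020) allow many covariates, with asymptotic coverage. Romano and Wolf (2000) combine conservative finite-sample coverage with efficiency for the mean of a bounded variable.

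We prove that the three properties are compatible in the linear model, for sufficiently large $n$ and under two design conditions that allow any $\kappa<1/2$. The procedure uses one auxiliary uniform variable. Exactness requires only a sign-symmetric error density. Efficiency requires independence and moment bounds, but not symmetry.

The construction starts from a random split into two halves. Flipping one half exchanges the average of the two estimation errors with their half-difference, and this gives exact identities. We average these identities over all splits, and remove the splitting noise with a deconvolution kernel of the kind used by Stefanski and Carroll (1990). Such kernels take negative values. The main work is to prove that the average is nevertheless a probability, uniformly over response vectors, however atypical they are.

Section 2 introduces the model and the half-sample estimates. Section 3 contains the main theorem, the construction, and two counter-examples that mark its limits. Section 4 is a discussion. Proofs are in Appendix A.

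## 2 Sign flips and half-sample estimates

We consider the model
$$
Y=X\beta+Z\gamma+\varepsilon ,
$$
where $X$ is the $n$-vector of the target covariate and $Z$ is the $n\times p$ matrix of nuisance covariates. The design $D=(X,Z)$ is fixed and has full column rank. Dependence on $n$ is suppressed. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\Phi$ the standard normal distribution function.

A flip matrix $F$ is a diagonal matrix with diagonal entries $\pm1$. We call $\varepsilon$ *sign-symmetric* if it has a Lebesgue density and $F\varepsilon$ has the law of $\varepsilon$ for every $F$. Independent errors with arbitrary symmetric densities are an example.

Let $\hat\beta=a^TY$ be a linear unbiased estimator, so that $a^TX=1$ and $a^TZ=0$. It may be least squares, or weighted least squares with fixed working variances. We make two assumptions for all large $n$.

**Assumption 1.** There are constants $q\in(0,1/2)$ and $c>0$ with the following property. If a set $S$ contains each row independently with probability $q$, then $D_S^TD_S\succeq cD^TD$ with probability at least $1-\exp(-\log^3n)$.

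**Assumption 2.** $\max_i a_i^2\le n^{-0.9}\|a\|^2$.

Assumption 1 holds whenever the largest leverage is $o(\log^{-3}n)$, by the matrix Chernoff inequality (Tropp, 2012). Corollary 1 shows that it also allows $p$ proportional to $n$. By rescaling $X$ and $\beta$, we take $\|a\|=1$ in the construction and the proofs.

We split the sample according to the signs of an independent vector $\xi\sim\mathcal N(0,I_n)$. Define $\delta>0$ by $\Pr(\xi_1\ge2\delta)=q$, and fix two smooth functions:

- $w:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,\delta]$ and to $1$ on $[2\delta,\infty)$;
- $u:\mathbb R\to[0,\infty)$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\delta,\infty)$, with $\mathbb E\,u(\xi_1)=1$.

We also write $w$ and $u$ for the vectors with entries $w_i=w(\xi_i)$ and $u_i=u(\xi_i)$. For a response vector $y$, put
$$
K(\xi)=D\{D^T\operatorname{diag}(w)D\}^{-1}D^T,\qquad r(\xi)=y-K(\xi)\operatorname{diag}(w)y,
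$$
$$
N(\xi)=\sum_i a_i(u_i-1)r_i(\xi).
$$
Then $\hat\beta+N(\xi)=a^T(y-r)+\sum_ia_iu_ir_i$ is a linear unbiased estimator of $\beta$ that uses only the observations with $\xi_i>0$. The estimator $\hat\beta+N(-\xi)$ uses only the other half.

Let $\mathcal E$ be the event that $D^T\operatorname{diag}(w)D\succeq cD^TD$ for both $\xi$ and $-\xi$. We write $\mathbb E^\circ$ and $\Pr^\circ$ for averages over $\xi$ given $\mathcal E$, with $y$ fixed. For a tested value $b$, define
$$
N_\pm=\tfrac12\{N(\xi)\pm N(-\xi)\},\qquad U=U(b)=\hat\beta+N_+-b,\qquad W=N_- .
$$
The splitting noise has second moments $v_\pm=\mathbb E^\circ N_\pm^2=y^T\Gamma_\pm y$. The symmetric matrices $\Gamma_\pm$ do not depend on $y$ and satisfy $\Gamma_\pm D=0$. We estimate $v_\pm$ from the first half, in the manner of Horvitz and Thompson (1952):
$$
\hat v_\pm=\sum_{i\ne l}(\Gamma_\pm)_{il}\,u_iu_l\,r_ir_l+\sum_i(\Gamma_\pm)_{ii}\,u_ir_i^2,\qquad r=r(\xi).
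$$
Finally, set
$$
s^2=\max(v_--v_+,0),\qquad \hat s^2=\max(\hat v_--\hat v_+,0),
$$
$$
m=\max\Big\{\max_{\xi_i>0}|r_i(\xi)|,\ \max_{\xi_i<0}|r_i(-\xi)|\Big\}.
$$

Exactness will come from the following property, which is immediate from linearity.

> **Exchange property.** Flipping the errors with $\xi_i<0$ exchanges $U(\beta)$ and $W$, and leaves $\hat v_+$, $\hat v_-$ and $m$ unchanged.

We call $y$ *admissible* if $m>0$ for almost every $\xi\in\mathcal E$. If $m=0$, both halves are fitted perfectly. The other vectors $y$ thus lie in finitely many subspaces of dimension at most $2(p+1)$. Assumption 1 forces $2(p+1)<n$ for large $n$, so almost every $y$ is admissible.

## 3 Exact confidence intervals

Let $V$ be uniform on $(0,1)$ and independent of the data. We write $f(b)$ for a p-value for $H_0:\beta=b$ against $H_1:\beta>b$.

**Theorem 1.** *Under Assumptions 1 and 2 there are an integer $n_0$, numbers $\alpha_n\to0$ and, for $n\ge n_0$, functions $f(b)=f(b;y,V)$ with the following properties. None of these objects depends on the error distribution.*

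*(i) Monotonicity. For almost every $y$ and every $V\in(0,1)$, the function $f$ is continuous and strictly increasing, and takes every value in $[\alpha_n,1-\alpha_n]$. It is equivariant: $f(b+\beta;y+X\beta+Z\gamma,V)=f(b;y,V)$.*

*(ii) Exactness. For every $n\ge n_0$, every $\beta$ and $\gamma$, and every sign-symmetric $\varepsilon$, the variable $f(\beta;Y,V)$ is uniform on $(0,1)$.*

*(iii) Efficiency. Suppose that the errors are independent and centred, not necessarily symmetric, with variances $\sigma_i^2\ge1/A$ and $\mathbb E\varepsilon_i^6\le A$ for some fixed $A$. Let $\tau^2=\sum_ia_i^2\sigma_i^2$ be the true variance of $\hat\beta$. Then*
$$
\sup_b\left|f(b)-\Phi\!\left(\frac{b-\hat\beta}{\tau}\right)\right|\longrightarrow0\quad\text{in probability.}
$$

For $2\alpha_n\le\alpha<1$, define $\beta_L$ and $\beta_U$ by $f(\beta_L)=\alpha/2$ and $f(\beta_U)=1-\alpha/2$. By (i), these bounds are unique and finite, and the intervals are nested in $\alpha$. Under the conditions of (ii), each tail has probability exactly $\alpha/2$. Under those of (iii), for fixed $\alpha$,
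$$
\beta_L,\ \beta_U=\hat\beta\mp\Phi^{-1}(1-\alpha/2)\,\tau+o_P(\tau). \tag{1}
$$
By Lyapunov's theorem, the coverage then tends to $1-\alpha$ even without symmetry.

**Corollary 1.** *Let the rows of $D$ be independent draws from a centred normal distribution with any nonsingular covariance, possibly with an intercept added to $Z$. Suppose that $p/n\to\kappa<1/2$, and let $\hat\beta$ be least squares. Then, for almost every sequence of designs, Theorem 1 holds conditionally on the design.*

If the errors happen to be normal with a common variance, (1) is asymptotically the classical interval for known variance. Exactness under all patterns of heteroskedasticity therefore has no first-order cost when $\kappa<1/2$.

### 3.1 Construction of the p-value function

We first give the motivation. For typical $y$, the variables $U/s$ and $W/s$ are approximately normal over the random split. Their means are $(\hat\beta-b)/s$ and $0$, and their variances are $\rho$ and $1+\rho$, where $\rho=v_+/s^2$. Removing noise of variance $\rho$ from both leaves the observed Wald statistic and its null distribution.

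Fix an integer $k\ge3$. Let $\zeta$ have an even Schwartz density with compactly supported Fourier transform. The normalized square of the transform of an even bump function is an example. Let $\mathcal N$ be an independent standard normal variable. For $j=1,\dots,k-1$, define $c_j$ and $\Psi_j$ by
$$
\Pr(\mathcal N+\zeta/k>c_j)=j/k,\qquad \Psi_j(t)=\Pr(t+\zeta/k>c_j).
$$
For real $\rho$, let $G_{j,\rho}$ be the primitive, vanishing at $-\infty$, of the Schwartz function with Fourier transform $e^{\rho\omega^2/2}\widehat{\Psi_j'}(\omega)$. Then $G_{k-j,\rho}(-t)=1-G_{j,\rho}(t)$. For $\rho\ge0$,
$$
\mathbb E\,G_{j,\rho}(t+\sqrt\rho\,\mathcal N)=\Psi_j(t),\qquad \mathbb E\,G_{j,\rho}(\sqrt{1+\rho}\,\mathcal N)=j/k. \tag{2}
$$

Deconvolution must be switched off when a few residuals dominate. Let $\chi_0(x)=\min\{1,\max(1-x,0)\}$ and $\hat\rho=\hat v_+/\hat s^2$, and put
$$
\chi=\chi_0\!\left(100\,\frac{\log(m^2/\hat s^2)}{\log n}-35\right)\chi_0(|\hat\rho|-k),
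$$
with $\chi=0$ if $\hat s=0$. Thus $\chi=1$ if $m^2\le n^{0.35}\hat s^2$ and $|\hat\rho|\le k$. Conversely, $\chi>0$ requires $m^2<n^{0.36}\hat s^2$ and $|\hat\rho|<k+1$.

To obtain bounded intervals, we also use a wide window:
$$
\Lambda^2=n(\hat s^2+n^{-0.38}m^2),\qquad h(x)=\frac1{1+x^2/\Lambda^2},
$$
$$
J=\frac{2h(U)}{h(U)+h(W)}=\frac{2(\Lambda^2+W^2)}{2\Lambda^2+U^2+W^2}.
$$
For admissible $y$, define
$$
Q_j=\frac jk-\frac12+\Big(1-\frac1k\Big)\chi\,h(W)\big\{G_{j,\hat\rho}(U/\hat s)-G_{j,\hat\rho}(W/\hat s)\big\},\qquad R_j(b)=\mathbb E^\circ(JQ_j), \tag{3}
$$
where the last term of $Q_j$ is zero when $\chi=0$.

As functions of $b$, both $J$ and $Q_j$ have supremum and total variation bounded by a constant depending only on $k$. Hence $R_j$ is absolutely continuous, and it vanishes at $\pm\infty$. Let
$$
\lambda_0(b)=\max\{0,R_1'(b),\dots,R_{k-1}'(b)\}.
$$
The central step is the next result. It involves no assumption on how $y$ was generated.

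**Theorem 2.** *Under Assumptions 1 and 2, for each $k\ge3$ there is $n_k$ such that, for all $n\ge n_k$ and every admissible $y$,*
$$
R_1(b)<\dots<R_{k-1}(b)\quad\text{for all }b,\qquad\text{and}\qquad\int\lambda_0<1 .
$$

Let $e_y$ be the norm of the least squares residual of $y$ on $D$. Let $\lambda_1$ be the normal density with mean $\hat\beta$ and standard deviation $e_y$. By Theorem 2, $\lambda=\lambda_0+(1-\int\lambda_0)\lambda_1$ is a probability density. Define
$$
\varphi_j(b)=R_j(b)+\int_b^\infty\lambda,\qquad \varphi_0=0,\qquad\varphi_k=1. \tag{4}
$$
Let $\varphi(\alpha,b)$ interpolate linearly between the values $\varphi_j(b)$ at $\alpha=j/k$. This is the probability of rejecting $\beta=b$ at level $\alpha$. The p-value $f(b)$ is the solution of
$$
\varphi(f(b),b)=V. \tag{5}
$$
Theorem 1 follows by letting $k$ grow slowly with $n$.

### 3.2 Counter-examples

Two auxiliary results mark the limits of Theorem 1. The first is included only to show that the range of Corollary 1 cannot be extended beyond $1/2$.

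**Proposition 1.** *Suppose that $n\le2p+1$ and that every $p$ rows of $Z$ are linearly independent. Consider an equivariant, possibly randomized, confidence interval with coverage exactly $1-\alpha$ under independent centred normal errors with arbitrary variances. Under each such distribution, it is unbounded with probability at least $1-\alpha$.*

The second shows that the theorem does not extend to all generalized linear models, even with normal responses.

**Proposition 2.** *Let $Y_i\sim\mathcal N(\exp(x_i\beta+z_i^T\gamma),\sigma_i^2)$ be independent. Suppose that $Z$ contains an intercept and has distinct rows $z_i$. If a test has rejection probability $\alpha$ under $\beta=\beta_0$, for all $\gamma$ and all variances, then it equals $\alpha$ almost everywhere.*

## 4 Discussion

With sign-symmetric errors and under Assumptions 1 and 2, nuisance coefficients do not force a choice between exact coverage and short intervals. For Gaussian designs the change at $\kappa=1/2$ is abrupt. Below it, exact intervals match the least squares interval to first order. Above it, exact equivariant intervals cannot even be bounded almost surely. Proposition 1 does not restrict conservative intervals.

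Some randomization is necessary for exact uniformity. By identity (14) below, an exact nonrandomized test has a level that is a multiple of $2^{-n}$. Under the conditions of Theorem 1(iii), the effect of $V$ vanishes asymptotically.

The procedure is not proposed as a replacement for sign-flip score intervals in small samples. We have not quantified $n_0$ or studied the numerical evaluation of (3). Efficiency in the boundary regime $p/n\to1/2$ is left open.

## Appendix A. Proofs to theorems

### A.1 Auxiliary results

Constants $C$ do not depend on $n$ or $y$. In this subsection, all $o(1)$ terms are uniform over admissible $y$.

We use two inequalities for a function $H$ of $\xi\sim\mathcal N(0,I_n)$. If $H$ is locally Lipschitz and $\nu\ge2$, then (Pisier, 1986)
$$
\|H-\mathbb EH\|_{L^\nu}\le C\sqrt\nu\,\big(\mathbb E\|\nabla H\|^\nu\big)^{1/\nu}, \tag{6}
$$
with $C$ universal. If $H$ is $C^2$, with mean zero, variance $v>0$ and finite fourth moment, then (Chatterjee, 2009, Theorem 2.2)
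$$
d_{TV}\{H,\mathcal N(0,v)\}\le\frac{2\sqrt5}{v}\big(\mathbb E\|\nabla H\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2H\|^4\big)^{1/4}. \tag{7}
$$

Consider two weight vectors $w$ and $w^*$, with associated quantities $(K,r)$ and $(K^*,r^*)$. The normal equations give
$$
r^*-r=-K^*\operatorname{diag}(w^*-w)\,r. \tag{8}
$$
In particular, $\partial r_i/\partial w_l=-K_{il}r_l$.

To obtain functions defined for every $\xi$, replace $w_i$ by $w_i+n^{-3}$, and mark the resulting quantities with a tilde. The matrices $\Gamma_\pm$ are left unchanged. We have $\|\tilde K\|\le n^3$ always, and $\|\tilde K\|\le1/c$ on $\mathcal E$. Also $\Pr(\mathcal E^c)\le2\exp(-\log^3n)$, so every fixed moment of $\|\tilde K\|$ is bounded. Define
$$
\mu=\mu(y)=\exp\big(\mathbb E\log\|\tilde r\|_\infty\big).
$$
Since $e_y\le\|\tilde r\|\le(1+2\|\tilde K\|)e_y$, we have $e_y\le\sqrt n\,\mu$ and $\|\tilde r\|_\infty\le Cn^{3.5}\mu$.

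By (8), on $\mathcal E$ the regularization changes $r$, $m$ and $N$ by at most $Cn^{-3}e_y$. The contribution of $\mathcal E^c$ to any fixed moment is smaller than every power of $n$, relative to the corresponding power of $e_y$. Therefore
$$
|\mathbb E^\circ N-\mathbb E\tilde N|\le Cn^{-3}e_y,\qquad|v_\pm-\mathbb E\tilde N_\pm^2|\le Cn^{-3}e_y^2. \tag{9}
$$
Similarly, $\hat v_\pm$ changes by at most $Cn^{-3}e_y^2$ on $\mathcal E$. These errors are negligible in the next two lemmas. We thus prove them for the regularized quantities, under the unconditional law of $\xi$, and omit tildes inside the proofs.

The first lemma shows that the largest residual cannot stay hidden from both halves.

**Lemma 1.** *Every fixed $L^l$ norm of $\|\tilde r\|_\infty$ and of $m$ is at most $n^{o(1)}\mu$. Moreover, $n^{-o(1)}\mu\le m\le n^{o(1)}\mu$ with $\Pr^\circ$-probability $1-o(1)$.*

*Proof.* Put $\ell=\lceil\sqrt{\log n}\rceil$ and $\nu=\log^{7/4}n$. For a set $I$ with $|I|\le2\ell$, let $K^I$ and $r^I$ correspond to the weights $n^{-3}+w(\xi_i)1\{i\notin I\}$. These weights have the law of the regularized weights given that $\xi_i<0$ for all $i\in I$. Hence
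$$
\Pr(\|K^I\|>1/c)\le4^\ell\exp(-\log^3n).
$$
As $\|K^I\|\le n^3$, its $L^\nu$ norm is bounded. By (8),
$$
\|\nabla r_i^I\|\le C\|K^I\|\max_{l\notin I}|r_l^I|. \tag{10}
$$

For $I=\emptyset$, (10) bounds the gradient of $\log\|r\|_\infty$ by $C\|K\|$. By (6) and Markov's inequality,
$$
\big|\log\|r\|_\infty-\log\mu\big|\le C\sqrt\nu=o(\log n)
$$
outside an event of probability $e^{-\nu}$. We also have $\|r\|_\infty\le Cn^{3.5}\mu$ and $m\le\max_\pm\|r(\pm\xi)\|_\infty$. All the upper bounds follow.

For the lower bound, define
$$
B_I=\frac\mu n+\max_{l\notin I}|r^I_l(\xi)|+\max_{l\notin I}|r^I_l(-\xi)|,\qquad H_{i,I}=\operatorname{arsinh}\frac{r_i^I(\xi)-r_i^I(-\xi)}{B_I}.
$$
The function $H_{i,I}$ is odd in $\xi$, so it has mean zero. By (10), its gradient has norm at most $C\{\|K^I(\xi)\|+\|K^I(-\xi)\|\}$. There are $\exp\{O(\log^{3/2}n)\}$ pairs $(i,I)$. By (6) and a union bound, with probability $1-o(1)$,
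$$
\|r^I(\xi)-r^I(-\xi)\|_\infty\le n^{o(1)}B_I,\qquad\|K^I(\pm\xi)\|\le1/c\qquad\text{for all }|I|\le2\ell. \tag{11}
$$

Let $\mathcal G$ be generated by the variables $\max(\xi_i,\delta)$. Given $\mathcal G$, the vector $r(\xi)$ is fixed, and the events $\{\xi_i>0\}$ are independent with probabilities bounded away from zero. With probability $1-o(1)$, one of the $\ell$ largest entries of $|r(\xi)|$ therefore has $\xi_i>0$. In that case fewer than $\ell$ entries exceed $m$. The same argument applies to $r(-\xi)$.

Now take $I=\{i:\max_\pm|r_i(\pm\xi)|>m\}$, which then has at most $2\ell$ elements. Whenever $w(\pm\xi_i)>0$, we have $|r_i(\pm\xi)|\le m$. Thus (8) gives
$$
\|r^I(\pm\xi)-r(\pm\xi)\|\le c^{-1}\sqrt{2\ell}\,m .
$$
It follows that $B_I\le\mu/n+C\sqrt\ell\,m$. By (11), $\|r(\xi)-r(-\xi)\|_\infty\le n^{o(1)}(m+\mu/n)$.

For each $i$, at least one of $|r_i(\xi)|$ and $|r_i(-\xi)|$ is at most $m$. Hence
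$$
n^{-o(1)}\mu\le\|r(\xi)\|_\infty\le n^{o(1)}(m+\mu/n),
$$
which gives the lower bound on $m$. ∎

**Lemma 2.** *(a) $\|\Gamma_\pm\|\le n^{-0.9+o(1)}$, and $v_\pm\le n^{-0.9+o(1)}e_y^2\le n^{0.1+o(1)}\mu^2$.*

*(b) $\{\mathbb E^\circ(\hat v_\pm-v_\pm)^2\}^{1/2}\le n^{-0.4+o(1)}\mu^2$.*

*(c) Suppose that $s^2\ge n^{-0.39}\mu^2$ and $v_+/s^2\to\rho<\infty$ along a sequence of responses. Then, under $\Pr^\circ$, $N_+/s$ converges in law to $\mathcal N(0,\rho)$ and $N_-/s$ to $\mathcal N(0,1+\rho)$.*

*Proof.* Write $\circ$ for the entrywise product, and put $g=a\circ(u-1)$, so that $N=g^Tr$. Given $\mathcal G$, the quantities $K$ and $r$ are fixed, while the $u_i-1$ are independent, centred and bounded. Thus $\mathbb EN=0$.

By Hoeffding's inequality given $\mathcal G$, and Assumption 2, every fixed $L^l$ norm of
$$
M=\|a\|_\infty+\|Kg\|_\infty
$$
is at most $n^{-0.45+o(1)}$.

Let primes denote derivatives of $u$ and $w$ evaluated at the $\xi_i$, and set $\eta=a\circ u'-w'\circ Kg$. The Jacobians of $r$ and $Kg$ are $-K\operatorname{diag}(w'\circ r)$ and $K\operatorname{diag}(\eta)$. Consequently, $\nabla N=r\circ\eta$ and
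$$
\begin{aligned}
\nabla^2N={}&\operatorname{diag}\{r\circ(a\circ u''-w''\circ Kg)\}\\
&-\operatorname{diag}(\eta)K\operatorname{diag}(w'\circ r)-\operatorname{diag}(w'\circ r)K\operatorname{diag}(\eta).
\end{aligned}
$$
So $\|\nabla N\|\le CM\|r\|$ and $\|\nabla^2N\|\le CM(1+\|K\|)\|r\|_\infty$. By Hölder's inequality and Lemma 1, their $L^4$ norms are at most $n^{-0.45+o(1)}e_y$ and $n^{-0.45+o(1)}\mu$. The same bounds hold for $N_\pm$.

Part (a) follows from (6) with $\nu=2$, from (9), and from $e_y\le\min(\|y\|,\sqrt n\,\mu)$.

For (c), the product of the two norms in (7) is at most $n^{-0.4+o(1)}\mu^2=o(s^2)$. Since $v_-=s^2+v_+$, inequality (7) gives the claim when the limiting variance is positive. When it is zero, Chebyshev's inequality suffices.

For (b), let $\Gamma$ be either matrix and $v=y^T\Gamma y$. Since $\Gamma D=0$, we have $v=r^T\Gamma r$, and so
$$
\hat v-v=\sum_i(u_i-1)r_i\{2(\Gamma r)_i-\Gamma_{ii}r_i\}+\sum_{i\ne l}\Gamma_{il}(u_i-1)(u_l-1)r_ir_l .
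$$
Given $\mathcal G$, its second moment is at most
$$
C\|\Gamma\|^2\|r\|^2\|r\|_\infty^2\le Cn\|\Gamma\|^2\|r\|_\infty^4 .
$$
Part (a) and Lemma 1 complete the proof. ∎

### A.2 Proof to Theorem 2

Fix $k$. If the theorem fails, there are admissible responses violating it along a sequence $n\to\infty$. We show that both conclusions hold eventually along a subsequence, which is a contradiction. We may assume that $\Pr^\circ(\chi>0)$ converges. All probabilities in this proof refer to $\Pr^\circ$.

For absolutely continuous functions of $b$, put $\|H\|_*=\sup|H|+\int|H'|$. This norm is submultiplicative, and invariant under affine changes of the variable. Both $\|J\|_*$ and $\|Q_j\|_*$ are bounded by a constant. Define
$$
\bar\Lambda^2=n(s^2+n^{-0.39}\mu^2),\qquad\bar J(b)=\frac{2\bar\Lambda^2}{2\bar\Lambda^2+(\hat\beta-b)^2}.
$$
Then $\int|\bar J'|=2$, and Lemma 2(a) gives $\mathbb E^\circ N_\pm^2=o(\bar\Lambda^2)$.

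We have $(\hat\beta-b)^2\le2U^2+2N_+^2$, $J\le2$ and $JU^2\le2(\Lambda^2+W^2)$. Together these give
$$
\sup_b\frac J{\bar J}\le2+\frac{2(\Lambda^2+N_+^2+N_-^2)}{\bar\Lambda^2}. \tag{12}
$$

*Case 1: $\Pr^\circ(\chi>0)\to0$.* By Lemmas 1 and 2(b), with probability tending to one,
$$
\hat s^2\ge s^2-n^{-0.39}\mu^2,\qquad n^{-0.38}m^2\ge2n^{-0.39}\mu^2 .
$$
Thus $\Lambda\ge\bar\Lambda\ge|N_+|$ with probability tending to one, and $h(W)\to1$ in probability. On that event,
$$
J\ge\frac{2\bar\Lambda^2}{2\bar\Lambda^2+U^2}\ge\frac{\bar J}2\qquad\text{for all }b.
$$
Hence $\mathbb E^\circ J\ge\bar J/3$ eventually.

On $\{\chi>0\}$ we have $\Lambda^2\le2n\hat s^2$. By Lemma 2(b), the variable $1\{\chi>0\}\Lambda^2/\bar\Lambda^2$ is bounded in $L^2$. Then (12) and the Cauchy–Schwarz inequality give $\mathbb E^\circ(J1\{\chi>0\})\le o(1)\bar J$, uniformly in $b$. It follows from (3) that
$$
R_{j+1}-R_j\ge\{1/(3k)-o(1)\}\,\bar J>0 .
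$$

Moreover, $\|R_j-(j/k-1/2)\mathbb E^\circ J\|_*\to0$. The variable $\int|J'|=4/\{1+h(W)\}$ is bounded and tends to $2$ in probability. Therefore
$$
\int\lambda_0\le2(1/2-1/k)+o(1)<1 .
$$

*Case 2: $\Pr^\circ(\chi>0)$ has a positive limit.* On $\{\chi>0\}$ we have $\hat s^2>n^{-0.36}m^2$. Lemmas 1 and 2(b) then force the deterministic inequality $s^2\ge n^{-0.37}\mu^2$ for large $n$. By the same lemmas,
$$
\hat s^2/s^2\to1,\qquad(\hat v_+-v_+)/s^2\to0,\qquad\Lambda^2/\bar\Lambda^2\to1\qquad\text{in }L^2 .
$$
Since $|\hat\rho|<k+1$ on $\{\chi>0\}$, the ratio $v_+/s^2$ is bounded. Pass to a subsequence on which it converges to some $\rho\ge0$. Then $\hat\rho\to\rho$ in probability.

By Lemma 1, $\log(m^2/\hat s^2)/\log n$ differs from the deterministic number $\log(\mu^2/s^2)/\log n$ by $o_P(1)$. Along a further subsequence, $(1-1/k)\chi$ therefore converges in probability to a constant $\theta\in[0,1-1/k]$. Also $h(W)\to1$ in probability.

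Use the variable $t=(\hat\beta-b)/s$, so that $U/\hat s=(s/\hat s)(t+N_+/s)$. The map
$$
(\rho',x,x')\longmapsto G_{j,\rho'}\{x'(\,\cdot+x)\},\qquad x'>0,
$$
is continuous in $\|\cdot\|_*$, and is bounded when $\rho'$ is bounded. By Skorokhod's representation and dominated convergence, convergence in law of its arguments gives convergence in $\|\cdot\|_*$ of its expectation. Lemma 2(c) and (2) thus yield $\|\mathbb E^\circ Q_j-\bar Q_j\|_*\to0$, where
$$
\bar Q_j=(1-\theta)\Big(\frac jk-\frac12\Big)+\theta\Big\{\Psi_j(t)-\frac12\Big\}.
$$

Since $\Lambda/\bar\Lambda\to1$ and $N_\pm/\bar\Lambda\to0$, both $\|J-\bar J\|_*$ and $\sup_b|J/\bar J-1|$ tend to zero in probability. The first is bounded, and the second is uniformly integrable by (12). Hence
$$
\|R_j-\bar J\bar Q_j\|_*\to0,\qquad\sup_b|R_j/\bar J-\bar Q_j|\to0. \tag{13}
$$

We have $\Psi_{j+1}\ge\Psi_j$ and $1-\theta\ge1/k$, so $\bar Q_{j+1}-\bar Q_j\ge k^{-2}$. The second limit in (13) gives the strict ordering of the $R_j$.

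Each $\bar Q_j$ is nonincreasing in $b$, and $|\bar Q_j|\le1/2-k^{-2}$. Thus $(\bar J\bar Q_j)'\le(1/2-k^{-2})|\bar J'|$ for every $j$. The first limit in (13) gives
$$
\int\lambda_0\le1-2k^{-2}+o(1)<1 .\qquad∎
$$

### A.3 Proof to Theorem 1

We first fix $k$ and take $n\ge n_k$.

*Monotonicity.* By (4), $\varphi_j'=R_j'-\lambda<0$ almost everywhere for $1\le j\le k-1$. So $\varphi_j$ decreases continuously and strictly from $1$ to $0$. By Theorem 2, $0<\varphi_1<\dots<\varphi_{k-1}<1$.

It follows that $\varphi(\alpha,b)$ is continuous, strictly increasing in $\alpha$, and strictly decreasing in $b$ for $0<\alpha<1$. Equation (5) therefore defines a continuous, strictly increasing $f$. For $\alpha\in[1/k,1-1/k]$, the function $\varphi(\alpha,\cdot)$ takes every value in $(0,1)$, so $f$ takes the value $\alpha$. Equivariance holds at every step of the construction.

*Exactness.* Exchanging $U$ and $W$ sends $J$ to $2-J$. It leaves $Jh(W)$ unchanged, and it changes the sign of the difference in braces in (3). By the exchange property, for each $\xi\in\mathcal E$ the bounded variable $JQ_j$, evaluated at $b=\beta$, has mean $j/k-1/2$ over $\varepsilon$. Hence $\mathbb ER_j(\beta)=j/k-1/2$.

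Next, $R_{k-j}(-b;-y)=-R_j(b;y)$, so $\lambda(-b;-y)=\lambda(b;y)$. By equivariance and the symmetry $\varepsilon\mapsto-\varepsilon$, the variable $\int_\beta^\infty\lambda$ has mean $1/2$. Thus $\mathbb E\varphi_j(\beta)=j/k$. By linear interpolation,
$$
\Pr\{f(\beta)\le\alpha\}=\Pr\{V\le\varphi(\alpha,\beta)\}=\alpha\qquad\text{for all }\alpha\in[0,1].
$$

*Efficiency.* Let $\mathcal P_A$ be the class of error laws in (iii). Limits below are uniform over $\mathcal P_A$. Constants $C_A$ may depend on $A$, but not on $k$. Note that $1/A\le\tau^2\le A^{1/3}$.

We first show that the response is typical. By Lemma 2(a),
$$
\operatorname{Var}(v_\pm)=\operatorname{Var}(\varepsilon^T\Gamma_\pm\varepsilon)\le C_A\,n\|\Gamma_\pm\|^2\to0 .
$$
On $\mathcal E$, the variable $N(\xi)$ is a linear form in $\varepsilon$ with bounded norm, so $\mathbb Ev_+\le C_A$.

The two estimation errors $a^T\varepsilon+N(\pm\xi)$ use disjoint observations, and are therefore uncorrelated. Averaging their covariance over $\xi$ gives
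$$
0=\tau^2+2\,\mathbb E\{a^T\varepsilon\;\mathbb E^\circ N\}+\mathbb E(v_+-v_-).
$$
The middle term is $o(1)$, by (9) and $\mathbb E\tilde N=0$. Hence $s^2/\tau^2\to1$ in probability.

Given $\xi$, each $\tilde r_i$ is a linear form in $\varepsilon$ with norm at most $1+2\|\tilde K\|$. The Marcinkiewicz–Zygmund inequality bounds its $L^6$ norm by $C_A(1+2\|\tilde K\|)$. By Jensen's inequality, $\mathbb E\mu\le C_An^{1/6}$.

We conclude that, with probability tending to one, the response satisfies
$$
s/\tau=1+o(1),\qquad v_+/s^2\le C_A,\qquad\mu^2\le n^{0.34}.
$$
Suppose that $k\ge k(A):=C_A+1$. Along any sequence of such responses, Lemmas 1 and 2(b) give $\Pr^\circ(\chi=1)\to1$. Hence (13) holds with $\theta=1-1/k$.

By (13), $\lambda_0$ is within $o(1)$ in $L^1$ of $\max\{0,\max_j(\bar J\bar Q_j)'\}$. This function is symmetric about $\hat\beta$ and is bounded by $|\bar J'|$. We have $\bar\Lambda/\tau\to\infty$, and also $e_y/\tau\to\infty$ by Lemma 2(a). Thus $\lambda$ puts vanishing mass within any fixed multiple of $\tau$ from $\hat\beta$.

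For fixed $t$ and $b=\hat\beta-t\tau$, it follows that $\int_b^\infty\lambda\to1/2$ and $\bar J(b)\to1$. Therefore
$$
\varphi_j(\hat\beta-t\tau)\longrightarrow\frac j{k^2}+\Big(1-\frac1k\Big)\Psi_j(t)\quad\text{in probability.}
$$

Let $f_k(t,V)$ solve (5) with these limits in place of the $\varphi_j$. The limiting interpolant has slope at least $1/k$ in $\alpha$. Hence $f(\hat\beta-t\tau)\to f_k(t,V)$ in probability.

If $k\to\infty$ and $j/k\to\alpha\in(0,1)$, then $\Psi_j(t)$ tends to $1$ when $\alpha>\Phi(-t)$, and to $0$ when $\alpha<\Phi(-t)$. So $f_k(t,V)\to\Phi(-t)$ for every $V\in(0,1)$.

Let $\Delta_{n,k}$ be the supremum in (iii). For an integer $L\ge2$, choose $t_l$ with $\Phi(-t_l)=l/L$. By monotonicity,
$$
\Delta_{n,k}\le\frac1L+\max_{1\le l<L}\Big|f(\hat\beta-t_l\tau)-\frac lL\Big| .
$$
Consequently there are numbers $\epsilon_k\to0$, not depending on $A$, such that
$$
\limsup_n\ \sup_{\mathcal P_A}\mathbb E\Delta_{n,k}\le\epsilon_k\qquad\text{whenever }k\ge k(A).
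$$

Enlarge the $n_k$ so that they increase strictly and, for $n\ge n_k$, this supremum is at most $\epsilon_k+1/k$ for every integer $A\le k$ with $k(A)\le k$. For $n_k\le n<n_{k+1}$, use the construction with parameter $k$, and set $\alpha_n=1/k$. All three claims then hold with $n_0=n_3$. ∎

### A.4 Proof to Corollary 1

Assumption 1 depends only on the column space of $D$. We may therefore take its random columns to form a standard Gaussian matrix $D_0$. Fix $q\in(\kappa,1/2)$.

For $n'\ge p'$, the singular values of an $n'\times p'$ standard Gaussian matrix lie within $\sqrt{p'}+x$ of $\sqrt{n'}$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence, outside an event of probability $e^{-c_1n}$ under the joint law of $(D,S)$, the following hold:

- $|S|\ge(q+\kappa)n/2$;
- $\|D\|\le C\sqrt n$;
- the column-centred version of $(D_0)_S$ has smallest singular value at least $c_2\sqrt n$.

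For a scalar $x$ and a vector $\vartheta$, we then have
$$
\|x\mathbf 1+(D_0)_S\vartheta\|\ge\max\big\{c_2\sqrt n\,\|\vartheta\|,\ |x|\sqrt{|S|}-C\sqrt n\,\|\vartheta\|\big\}.
$$
So $D_S^TD_S\succeq cD^TD$, with or without an intercept. By Markov's inequality and the Borel–Cantelli lemma, almost surely the failure probability given $D$ is eventually at most $e^{-c_1n/2}$. This proves Assumption 1.

Given $Z$, the vector $a$ is proportional to the projection of a standard Gaussian vector on the orthogonal complement of the columns of $Z$. This projection has normal coordinates of variance at most one, and its squared norm is $\chi^2_{n-p}$. The probability that Assumption 2 fails is therefore summable in $n$. ∎

### A.5 Proofs to Propositions 1 and 2

Both proofs start from the completeness argument of Lehmann and Stein (1949). Suppose that a bounded $\psi$ satisfies $\mathbb E\psi(\mathbf m+\varepsilon)=0$ for independent centred normal errors with all possible variances. The vector of squared errors is a complete statistic, so
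$$
\sum_F\psi(\mathbf m+Fy)=0\qquad\text{for almost every }y. \tag{14}
$$

*Proof of Proposition 1.* We use an averaging argument familiar from periodic decompositions (Laczkovich and Révész, 1990). Let $\psi_1,\dots,\psi_B\in L^\infty$ sum to zero, with $\psi_i$ invariant under translations by a subspace $L_i$. We claim that $\psi_i=\sum_{l\ne i}\psi_{il}$, where $\psi_{il}=-\psi_{li}$ is bounded and invariant under $L_i+L_l$.

To prove this, average translates of the functions over growing balls in $L_B$, and take weak-* limits along a common subsequence. For $i<B$, call the limit $\psi_{iB}$. It is invariant under $L_i+L_B$, and $\psi_B=-\sum_{i<B}\psi_{iB}$. The functions $\psi_i-\psi_{iB}$, $i<B$, sum to zero and remain $L_i$-invariant. The claim follows by induction.

Let $\mathcal C(y)$ be the interval, and let $L$ be the column space of $Z$. The function $\psi(y)=\Pr\{0\in\mathcal C(y)\}-(1-\alpha)$ is $L$-invariant and satisfies (14) with $\mathbf m=0$. Apply the claim to the functions $\psi(F\,\cdot)$, which are $FL$-invariant. For each flip $H\ne I$, put
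$$
g_H(y)=2^{-n}\sum_F\psi_{F,FH}(Fy).
$$
Then $\psi=\sum_Hg_H$. Each $g_H$ is invariant under $L+HL$ and satisfies $g_H(Hy)=-g_H(y)$.

Either the coordinates flipped by $H$, or the remaining ones, number at most $p$. On that set, $X$ agrees with a vector of $L$. Hence either $X-HX$ or $X+HX$ belongs to $L+HL$.

In the first case, $\mathbb Eg_H(tX+\varepsilon)=0$ for all $t$. In the second, this expectation is odd in $t$. Summing over $H$ and using equivariance,
$$
\Pr\{t\in\mathcal C(\varepsilon)\}+\Pr\{-t\in\mathcal C(\varepsilon)\}=2(1-\alpha)\qquad\text{for all }t.
$$
Thus $\mathcal C(\varepsilon)$ contains $t$ or $-t$ with probability at least $1-\alpha$. Letting $t\to\infty$ proves the result. ∎

*Proof of Proposition 2.* Let $\psi$ be the test minus $\alpha$. Taking Fourier transforms in (14) gives, as distributions in $\omega$,
$$
\sum_Fe^{\mathrm i(F\omega)^T\mathbf m}\,\hat\psi(F\omega)=0\qquad\text{for every null mean vector }\mathbf m. \tag{15}
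$$
Suppose that $\psi\ne0$. Choose $\omega^0$ in the support of $\hat\psi$ with the largest number of nonzero coordinates, and let $T$ be the set of these coordinates.

Multiply $\hat\psi$ by a smooth, compactly supported, flip-invariant function that equals one near $\omega^0$ and is supported where all coordinates in $T$ are nonzero. The product still satisfies (15), and it is the transform of a bounded function $\psi_1$. By maximality of $T$, it is supported in $\{\omega_{T^c}=0\}$. So $\psi_1$ is a polynomial in $y_{T^c}$. Being bounded, it depends only on $y_T$.

We may therefore regard (15) as an equation for $\hat\psi_1$ on $\mathbb R^T$, with $F$ ranging over the $2^{|T|}$ flips of $T$. If $T$ is empty, this already gives $\psi_1=0$, a contradiction. Otherwise, the points $F\omega^0$ are distinct.

Since the rows $z_i$ are distinct, the analytic functions $\gamma\mapsto\exp(z_i^T\gamma)$ are linearly independent. Hence there is a null mean vector $\mathbf m$ for which the numbers $(F\omega^0)^T\mathbf m$ are distinct. Because of the intercept, all positive multiples of $\mathbf m$ are null mean vectors.

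Apply (15) to $lx\,\mathbf m$, for $l=1,\dots,2^{|T|}$ and a small $x>0$. At $\omega^0$ the coefficients form an invertible Vandermonde matrix, so the system has a smooth inverse near $\omega^0$. Therefore $\hat\psi_1$ vanishes near $\omega^0$, contradicting the choice of $\omega^0$. ∎
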